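\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{\bf\Large Routing capacity of multiregion recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pathways in use between brain regions change while the anatomy stays fixed. We ask how many routing patterns one network can sustain. We work in the mean-field model of Clark and Beiran, where $R$ regions are linked by rank-one couplings and a pattern is the set of nonzero currents. We count patterns whose silent currents lack input, as opposed to receiving inputs that cancel. Linearly stable stationary states provide at most $(1+o(1))R\log_2R$ bits, even when pooled over all disorder levels and regional gains, and disorder-free networks attain this bound. Stable limit cycles provide $(\frac12+o(1))R^2$ bits, which is optimal among all dynamics. In particular, a single autonomous, disorder-free network with a four-region pacemaker has a stable limit cycle for every undirected graph on its other $R-4$ regions. The gap between $R\log R$ and $R^2$ remains when patterns are defined by thresholding. With disorder, each of these graphs can be held for all time while every region is chaotic by the mean-field criterion. The constructions use strong, designed couplings. In this model, time-dependent activity is therefore necessary for maximally flexible stable routing, and periodic activity is sufficient.
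\end{abstract}

\section{Introduction}

A brain has one anatomy and many patterns of communication. Cortical areas interact through low-dimensional communication subspaces \cite{semedo}, and behavior requires that these interactions be switched on and off faster than synapses can be rewired \cite{abbott}. Two kinds of explanation have been offered. One relies on steady changes of gain or of population activity \cite{abbott,dubreuil}. The other relies on rhythms \cite{fries,akam,kirst}. Models of both kinds can route signals. It is much less clear whether rhythms accomplish something that steady activity cannot.

Clark and Beiran \cite{cb} introduced a model in which this question can be made precise. It has $R$ regions, each with disordered internal connectivity, joined by rank-one couplings. Its dynamical mean-field theory (DMFT) tracks $R^2$ currents, and routing is read off from which currents are nonzero. They solved a symmetric family with $\mathcal O(R)$ parameters, where each region either routes or does not. They found limit cycles numerically for asymmetric interactions, and asked what can be said in general when there are many regions.

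Here we determine the number of routing patterns that one such network can support, to leading order in the exponent and over all effective interactions. Two ideas organize the analysis.

\textbf{Key idea 1:} Steady gains are a scarce resource. There are $R^2$ currents but only $R$ gains, and each self-sustaining circuit of currents places a condition on the gains. A linearly stable stationary state can therefore run at most $R$ independent circuits, whatever the disorder. This limits the capacity to about $R\log_2R$ bits.

\textbf{Key idea 2:} Each Fourier component of a time-dependent gain is a separate resource. Channels tuned to different frequencies compete only for the mean gain, and a region's self-exciting activity holds that mean fixed. Every pair of regions outside a small pacemaker can then be switched independently, giving about $R^2/2$ bits.

Both ideas have predecessors. The first is a form of competitive exclusion \cite{levin}, and competition through a shared gain has been studied in low-rank networks by Marschall et al.\ \cite{marschall}. Ecologists know that oscillations let more species coexist than there are resources \cite{am,hw}. Frequency multiplexing of connections is due to Hoppensteadt and Izhikevich \cite{hi}, and our switching element is a detuned version of Goto's parametron \cite{goto}. Our contribution is the pair of matching upper and lower bounds, which separate stationary from rhythmic routing within one network model.

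\section{Multiregion Network Model}

\subsection{Dynamics and Connectivity}

Region $\mu\in\{1,\dots,R\}$ has $N$ neurons, which obey
\begin{equation}
\dot x_i^\mu=-x_i^\mu+\sum_{\nu,j}\Big(\delta^{\mu\nu}\chi^\mu_{ij}+\frac1N m_i^{\mu\nu}n_j^{\mu\nu}\Big)\phi(x_j^\nu),
\qquad \phi(x)=\operatorname{erf}(\sqrt\pi x/2).
\label{eq:net}
\end{equation}
The disordered couplings $\chi^\mu_{ij}$ are independent centered Gaussians of variance $(g^\mu)^2/N$. The loadings are centered and jointly Gaussian, independent across neurons, with
\[
\avg{m_i^{\mu\nu}m_i^{\mu\rho}}=\delta^{\nu\rho},\qquad
\avg{n_i^{\mu\nu}m_i^{\nu\rho}}=T^{\mu\nu\rho}.
\]
Every real tensor $T$ is realizable, for example by $n_i^{\mu\nu}=\sum_\rho T^{\mu\nu\rho}m_i^{\nu\rho}$.

\subsection{Mean-Field Equations}

We take the DMFT of \cite{cb} as our starting point. Write $D=1+d/dt$. The current $S^{\mu\nu}$ from region $\nu$ to region $\mu$ satisfies
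\begin{equation}
DS^{\mu\nu}=\psi^\nu(t)\sum_\rho T^{\mu\nu\rho}S^{\nu\rho},
\qquad\text{abbreviated}\quad DS=M(\bm\psi)S.
\label{eq:S}
\end{equation}
The gain is $\psi^\nu(t)=\psi(\Delta^\nu(t,t))$, where $\psi(\Delta)=(1+\pi\Delta/2)^{-1/2}$ and
\begin{equation}
\Delta^\mu(t,t')=\sum_\nu S^{\mu\nu}(t)S^{\mu\nu}(t')+K^\mu(t,t'),\qquad
D_tD_{t'}K^\mu=(g^\mu)^2\avg{\phi(x(t))\phi(x(t'))}.
\label{eq:K}
\end{equation}
Here $x$ is a centered Gaussian process with covariance $\Delta^\mu$, and $K^\mu$ is the covariance contributed by disorder. Put $A^\mu=\sum_\nu(S^{\mu\nu})^2$. In the \emph{disorder-free} case, $g^\mu=0$ and $K^\mu=0$, so Eq.~\ref{eq:S} is a closed differential equation with $\psi^\mu=\psi(A^\mu)$. For that equation, \emph{stable} will always mean exponentially stable (orbitally, for a limit cycle).

\subsection{Routing Patterns and Capacity}

A \emph{state} is a solution of Eq.~\ref{eq:S}, with continuous gains in $(0,1]$, that is bounded for $t\in\mathbb R$. Its \emph{routing pattern} $E$ is the set of currents that are not identically zero.

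We say that $S^{\nu\rho}$ \emph{feeds} $S^{\mu\nu}$ if $T^{\mu\nu\rho}\ne0$. This defines a directed graph whose vertices are the $R^2$ currents. A pattern is \emph{structural} if it contains every current fed by one of its members. The silent currents of a structural pattern receive no input, so their silence does not rely on a cancellation.

A \emph{circuit} is a strongly connected component of the feeding graph that contains a cycle, possibly of length one. A \emph{source circuit} of $E$ is a circuit contained in $E$ and not fed by the rest of $E$.

\begin{lemma}\label{lem:circuits}
A network has at most $\binom{R+1}{2}$ circuits. The routing pattern of a state, if structural, is the set of currents reachable from its source circuits.
\end{lemma}

\begin{proof}
Circuits are disjoint, and only a self-current $S^{\mu\mu}$ can feed itself. Hence there are at most $R+(R^2-R)/2$ circuits. The only solution of $DS^{\mu\nu}=0$ bounded on $\mathbb R$ is zero, so each member of $E$ is fed by a member of $E$. A structural $E$ is a union of strongly connected components. Those not fed by the rest of $E$ must therefore contain cycles, and they are the source circuits. All of $E$ is reachable from them, and nothing outside $E$ is.
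\end{proof}

Let $\mathcal C_{\rm fix}(R)$ be the base-two logarithm of the largest number of structural patterns carried by the stable fixed points of one disorder-free network with $R$ regions. Define $\mathcal C_{\rm cyc}(R)$ in the same way using stable limit cycles.

\begin{theorem}[Routing capacity]\label{thm:main}
As $R\to\infty$,
\[
\mathcal C_{\rm fix}(R)=(1+o(1))\,R\log_2R,
\qquad
\binom{R-4}{2}\le \mathcal C_{\rm cyc}(R)\le\binom{R+1}{2}.
\]
The last bound holds for the structural patterns of all states, with or without disorder.
\end{theorem}

The last bound follows from Lemma~\ref{lem:circuits}. The other three follow from Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:cycles} below.

\section{Stationary Routing}

\subsection{An Exclusion Principle}

A \emph{stationary state} is a constant pair $(S,\bm\psi)$ with $S=M(\bm\psi)S$. We allow every $\bm\psi\in(0,1]^R$, whether or not it solves Eq.~\ref{eq:K}. Our counts are thus pooled over all disorder levels and all steady modulations of the regional gains.

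Call a stationary state \emph{degenerate} if some $\sigma\neq0$ satisfies
\begin{equation}
\sigma=M(\bm\psi)\sigma,\qquad \sum_\nu S^{\mu\nu}\sigma^{\mu\nu}=0\quad\text{for all }\mu.
\label{eq:deg}
\end{equation}
The perturbation $\delta S=\sigma$, $\delta K=0$ then leaves every $\Delta^\mu$ unchanged to first order. It is a constant solution of the linearized DMFT. Every state whose linearized perturbations decay is therefore nondegenerate, whether or not its regions are chaotic.

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] For every $T$, a structural pattern of a nondegenerate stationary state has at most $R$ source circuits. There are at most $(\ee(R+1)/2)^R$ such patterns.
\item[(b)] Fix which entries of $T$ are nonzero. For almost every choice of their values, the conclusions of (a) hold for all states with constant gains, including unstable states and states with time-dependent currents.
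\item[(c)] For every $T$, the sets $\{(\mu,\nu):|S^{\mu\nu}|>\theta\}$, taken over all nondegenerate stationary states and all $\theta\ge0$, number at most $2^{\mathcal O(R\log R)}$. The implied constant is absolute.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (b) shows that, generically, oscillating currents do not help unless the gains vary too. Part (c) shows that neither cancellations nor approximate silence change the order of the bound.

\subsection{Reciprocal Effective Interactions}

Suppose that $T^{\mu\nu\rho}=\delta^{\mu\rho}c^{\mu\nu}$ with all $c^{\mu\nu}\neq0$. The circuits are the self-currents and the pairs $(S^{\mu\nu},S^{\nu\mu})$. We call such a pair the \emph{channel} $\{\mu,\nu\}$. It is \emph{shut} if both currents vanish identically, and \emph{open} otherwise.

By Theorem~\ref{thm:upper}, at most $R$ channels are open in a nondegenerate stationary state. The symmetric solutions of \cite{cb} can have more. They lie on continuous attractors, and by part (b) almost any perturbation of $c$ removes the excess.

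Reciprocal networks also fail at a simple switching task. Put $w_{\mu\nu}=c^{\mu\nu}c^{\nu\mu}$. In a stationary state, an open channel has $w_{\mu\nu}\psi^\mu\psi^\nu=1$. Perturbations of a shut channel decay only if $w_{\mu\nu}\psi^\mu\psi^\nu<1$. Suppose one linearly stable state opens $\{1,2\},\{3,4\}$ and shuts $\{1,3\},\{2,4\}$, while another does the reverse. All four weights are then positive. The first state gives $w_{12}w_{34}>w_{13}w_{24}$, and the second gives the opposite inequality. No choice of steady gains or disorder levels can implement this exchange of partners.

\subsection{Attaining the Bound}

General asymmetric interactions do better. A region can use the value of its gain as an address that selects one of nearly $R$ circuits (Appendix~\ref{app:lower}).

\begin{theorem}\label{thm:lower}
There are disorder-free networks with $R$ regions whose stable fixed points carry $2^{(1-o(1))R\log_2R}$ distinct structural patterns.
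\end{theorem}

\section{Rhythmic Routing}

\subsection{Disorder-Free Case}

\begin{theorem}\label{thm:cycles}
Let $n\ge2$ and $R=n+4$. There is a tensor $\widetilde T$ such that, for all sufficiently large $\Lambda$, the disorder-free network with $T=\Lambda\widetilde T$ has the following property. For every simple undirected graph $G$ on $\{1,\dots,n\}$, there is a stable limit cycle $\mathcal O_G$, with a structural pattern, on which
\[
(S^{\mu\nu})^2+(S^{\nu\mu})^2\;
\begin{cases}>0\ \text{ at all times}&\text{if }\{\mu,\nu\}\in G,\\
=0\ \text{ at all times}&\text{otherwise,}\end{cases}
\qquad 1\le\mu<\nu\le n.
\]
\end{theorem}

These cycles survive small changes of the nonzero entries of $T$ with their patterns intact. They also survive arbitrary small changes of $T$, and they are present in the finite network of Eq.~\ref{eq:net} with probability tending to one as $N\to\infty$. In these last two cases shut channels may carry small currents, and $G$ is recovered by thresholding (Appendix~\ref{app:finish}).

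The construction has three parts.
\begin{itemize}
\item Four regions form a pacemaker. It broadcasts one periodic waveform and receives no feedback, so it carries no information about $G$.
\item Each pair $e=\{\mu,\nu\}$ of the other $n$ regions, which we call \emph{principal}, is joined by an antisymmetric reciprocal loop. This loop resonates near harmonic $k_e=\mu+\nu$ of the pacemaker. Channels that share a region thus have different frequencies.
\item Each principal region has a self-current, which holds its mean gain fixed.
\end{itemize}

\subsection{Stability Analysis}

In Appendix~\ref{app:avg} we average over the pacemaker period. Let $z_e\in\mathbb C$ be the amplitude of channel $e=\{\mu,\nu\}$, let $I_e=|z_e|^2/2$, and let $d_\mu$ be the rescaled excess of the mean variance in region $\mu$. The averaged equations are
\begin{subequations}\label{eq:avg}
\begin{align}
\dot z_e&=-z_e+i\Big[h_e-\frac{k_e}{4}(I_e+d_\mu+d_\nu)\Big]z_e+ih_e\bar z_e,\\
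\dot d_\mu&=-d_\mu+\sum_{e\ni\mu}\dot I_e,
\end{align}
\end{subequations}
with constants $h_e>1$. The channels interact strongly during transients. Nevertheless, every combination of open and shut channels is stable.

\begin{lemma}\label{lem:stable}
For each graph $G$, Eq.~\ref{eq:avg} has a stable fixed point with $d=0$ and with $z_e\ne0$ exactly when $e\in G$. The value of $z_e$ on an open channel does not depend on $G$.
\end{lemma}

\begin{proof}
For $e\notin G$, take $z_e=0$. This variable enters the other equations only quadratically. Writing $z_e=u+iv$, its linearization is $\dot u=-u$, $\dot v=-v+2h_eu$, which is stable.

For $e\in G$, write $z_e=\sqrt{2I_e}\,\ee^{i\theta_e}$. Then
\[
\dot I_e=2I_e(h_e\sin2\theta_e-1),\qquad
\dot\theta_e=h_e+h_e\cos2\theta_e-\frac{k_e}4(I_e+d_\mu+d_\nu).
\]
Put $b_e=(h_e^2-1)^{1/2}$. We obtain a fixed point by choosing
\[
h_e\sin2\theta_e=1,\qquad h_e\cos2\theta_e=b_e,\qquad I_e=4(h_e+b_e)/k_e.
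\]
The perturbation $j_e$ of $I_e$ satisfies $\dot j_e=4I_eb_e\,\delta\theta_e$. Eliminating $\delta\theta_e$ and setting $m_e=1/(k_eI_eb_e)>0$ gives
\[
m_e\Big(\frac{d^2j_e}{dt^2}+2\frac{dj_e}{dt}\Big)+j_e+d_\mu+d_\nu=0,\qquad
\dot d_\mu=-d_\mu+\sum_{e\in G,\,e\ni\mu}\frac{dj_e}{dt}.
\]
Consider the positive definite energy
\[
\mathcal E=\frac12\sum_{e\in G}\Big[m_e\Big(\frac{dj_e}{dt}\Big)^2+j_e^2\Big]+\frac12\sum_\mu d_\mu^2.
\]
The terms coupling channels to regions cancel in its derivative, leaving
\[
\dot{\mathcal E}=-2\sum_{e\in G}m_e\Big(\frac{dj_e}{dt}\Big)^2-\sum_\mu d_\mu^2.
\]
A solution with $\dot{\mathcal E}\equiv0$ has $d\equiv0$ and constant $j$, and hence $j\equiv0$. By LaSalle's principle, the linear system is asymptotically stable, and therefore exponentially stable.
\end{proof}

Some diversity of waveforms is unavoidable here. Consider any stable limit cycle of a disorder-free network in which the channels are isolated circuits, and let $S_e(t)$ be its component on an open channel $e$. Suppose that constants $\alpha_e$, not all zero, satisfy $\sum_{\nu}\alpha_{\{\mu,\nu\}}S^{\mu\nu}(t)^2\equiv0$ for every $\mu$. Then $\sum_e\alpha_eS_e$ is a nonzero periodic solution of the variational equation, so it equals $c\dot S$ with $c\neq0$. This gives $\dot S_e=(\alpha_e/c)S_e$, contradicting periodicity. Consequently, opening all $\binom n2$ channels requires some region to receive at least $(n-1)/2$ linearly independent waveforms $S^{\mu\nu}(t)^2$. Our construction uses $n-1$.

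\subsection{Effect of Disorder}

We now restore disorder, starting Eq.~\ref{eq:K} from $K^\mu(0,\cdot)=K^\mu(\cdot,0)=0$. In DMFT, the covariance of an infinitesimal random perturbation of the initial condition in region $\mu$ obeys \cite{scs,sgh}
\begin{equation}
D_tD_{t'}\Gamma^\mu=(g^\mu)^2\avg{\phi'(x(t))\phi'(x(t'))}\Gamma^\mu,\qquad
\Gamma^\mu(t,0)=\Gamma^\mu(0,t)=\ee^{-t}.
\label{eq:tangent}
\end{equation}
As usual, we call the region \emph{chaotic} if $\Gamma^\mu(t,t)$ grows exponentially.

\begin{theorem}\label{thm:chaos}
For the tensor $\widetilde T$ of Theorem~\ref{thm:cycles}, there is $g_0>0$ such that the following holds for all sufficiently large $\Lambda$. Let $T=\Lambda\widetilde T$ and $0\le g^\mu\le g_0\Lambda$ for all $\mu$. For each graph $G$, there is a nonempty open set of initial currents from which
\begin{enumerate}
\item[(a)] the channels in $G$ stay bounded away from zero for all $t\ge0$, and the other channels between principal regions decay exponentially;
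\item[(b)] every region with $g^\mu=g_0\Lambda$ is chaotic.
\end{enumerate}
\end{theorem}

Any prescribed disorder levels are thus tolerated when the structured couplings are strong enough, and all $R$ regions can be chaotic at once. The proof (Appendix~\ref{app:chaos}) makes no stationarity assumption on the two-point functions.

\section{Input-Driven Switches}

An external input along $\bm m^{\mu\nu}$ adds a forcing term to the equation for $S^{\mu\nu}$, understood as the coefficient of $\bm m^{\mu\nu}$ in the preactivations. Such inputs can edit the routing graph one edge at a time.

\begin{proposition}\label{prop:switch}
Given $\delta>0$, the network of Theorem~\ref{thm:cycles} can be chosen with the following property. For every $G$ and every pair $e=\{\mu,\nu\}$ of principal regions, let $G'$ be $G$ with $e$ added or removed. There is an input of finite duration, along $\bm m^{\mu\nu}$ and $\bm m^{\nu\mu}$ only, that takes a point of $\mathcal O_G$ into the basin of $\mathcal O_{G'}$. Throughout the transition, the other shut channels stay at zero, and the other open channels keep their amplitudes to within a factor $1\pm\delta$.
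\end{proposition}

The proof is in Appendix~\ref{app:switch}. Once the input ends, the network holds the new graph by itself.

\section{Discussion}

The routing repertoire of this model is governed by the number of independent components of the regional gains. Constant gains have $R$ components and support about $R\log_2R$ bits. Periodic gains have enough components to serve every pair of regions. By Lemma~\ref{lem:circuits}, quasiperiodic or chaotic currents cannot improve on them at leading order.

This also refines the tension between generating and transmitting activity described in \cite{cb}. In the symmetric fixed points studied there, a self-current excludes routing. In our limit cycles, the self-current makes independent routing possible, because it yields just enough variance to offset each channel that opens.

Other work has found large memory capacities in oscillator networks \cite{guo}, and benefits of temporal diversity in nonreciprocal associative memories \cite{aguilera}. Theorem~\ref{thm:main} compares rhythmic states with the best stationary states of any network in the same class. It also differs from the scheme of \cite{hi}, where an external input carries the desired connectivity. Here one pacemaker serves all graphs, and the graph is stored in the network's state. Additional cell classes, in the sense of \cite{beiran,dubreuil}, are another way to obtain more gains. With $P$ gains per region, the argument of Theorem~\ref{thm:upper}(a) bounds the number of source circuits by $PR$. Opening all channels as independent stationary circuits would then require $P$ of order $R$.

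The lower bounds are existence results. They use large, tuned couplings, and the rhythms are fast compared with the neuronal leak. We have not estimated how the couplings, the basins or the required $N$ scale with $R$. With disorder, our statements concern the DMFT and not the finite network. Finally, routing here means sustained currents, as in \cite{cb}. It remains open whether quadratic capacity is possible with bounded couplings, or can be reached by learning.

\appendix
\section{Appendix}

\subsection{Standard facts about differential equations}

We use three standard facts about smooth systems \cite{hale,khalil}.

\emph{Persistence.} A stable fixed point or limit cycle continues under $C^1$-small perturbations. The continuation is stable, is close to the original, and attracts a fixed neighborhood of it. In particular, if the original lies in a linear subspace that remains invariant, so does the continuation.

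\emph{Total stability.} For each neighborhood $\mathcal U$ of such an attractor, solutions starting close enough to the attractor stay in $\mathcal U$ forever, under any continuous time-dependent perturbation that is uniformly small enough.

\emph{Averaging.} Let $f(w,\tau,\varepsilon)$ be smooth and $2\pi$-periodic in $\tau$, and let $\bar f(w)$ be its mean at $\varepsilon=0$. For smooth $u$, solutions of $\dot w=f(w,t/\varepsilon,\varepsilon)+u(t)$ stay within $\mathcal O(\varepsilon)$ of those of $\dot w=\bar f(w)+u(t)$ on bounded time intervals. Suppose $u=0$ and $w_*$ is a stable fixed point of $\bar f$. For small $\varepsilon>0$, there is then a $2\pi\varepsilon$-periodic solution within $\mathcal O(\varepsilon)$ of $w_*$. It is exponentially stable, with neighborhood and constants independent of $\varepsilon$.

\subsection{Upper bounds for stationary states}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
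The second condition in Eq.~\ref{eq:deg} consists of $R$ linear equations. Every nondegenerate stationary state therefore satisfies
\begin{equation}
\dim\ker(I-M(\bm\psi))\le R.\label{eq:corank}
\end{equation}

(a) Let $C_1,\dots,C_k$ be the source circuits of a structural pattern $E$. Subscripts denote restrictions of vectors and matrices. Since the rest of $E$ does not feed $C_j$, the nonzero vector $S_{C_j}$ is annihilated by $I-M_{C_jC_j}$. This square matrix thus has a nonzero left null vector. Extended by zero, it is a left null vector of $I-M_{EE}$, again because the rest of $E$ does not feed $C_j$. These $k$ vectors have disjoint supports, so $\dim\ker(I-M_{EE})\ge k$.

Since $E$ is structural, right null vectors of $I-M_{EE}$ extend by zero to right null vectors of $I-M$. Hence $k\le R$. By Lemma~\ref{lem:circuits}, with $m=\binom{R+1}2$, the number of patterns is at most
\[
\sum_{k\le R}\binom mk\le(\ee m/R)^R=(\ee(R+1)/2)^R.
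\]

(b) For a source circuit $C$, the function $S_C$ is a nonzero solution of $\dot S_C=(M_{CC}-I)S_C$ that is bounded on $\mathbb R$. So $M_{CC}(\bm\psi)$ has an eigenvalue with real part one. This condition is semialgebraic in $(T,\bm\psi)$.

Fix $\bm\psi$. Multiplying the entries of $T$ internal to $C$ by $r>0$ multiplies the eigenvalues of $M_{CC}$ by $r$. The condition therefore holds at finitely many points of each ray, and has codimension at least one in these entries. Distinct circuits have disjoint sets of internal entries. Imposing the condition on $R+1$ given circuits thus has codimension at least $R+1$ for each $\bm\psi$. The union over the $R$-dimensional set of gains is semialgebraic of codimension at least one. There are finitely many choices of circuits, so almost every $T$ avoids all these sets. The count follows as in (a).

(c) Let $R\ge3$ and $S\ne0$, and let $k\in\{1,\dots,R\}$ be the dimension in Eq.~\ref{eq:corank}. Choose an invertible square submatrix of $I-M(\bm\psi)$ of size $R^2-k$. Its position can be chosen in at most $R^{4R}$ ways. By Cramer's rule, its determinant times $S$ is a vector of polynomials $P^{\mu\nu}$, of degree at most $R^2$, in $\bm\psi$ and $k$ of the currents.

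The thresholded set is determined by the signs of $(P^{\mu\nu})^2-\theta'$, where $\theta'$ is $\theta^2$ times the squared determinant. Treat $\theta'$ as one more variable. For $m\ge v\ge2$, any $m$ polynomials of degree at most $d$ in $v$ variables have at most $(50dm/v)^v$ sign patterns \cite[Theorem 6.2.1]{matousek}. Here $m=R^2$, $d=2R^2$ and $v\le2R+1$. The total is at most $1+R^{4R+1}(100R^4)^{2R+1}$.
\end{proof}

\subsection{A network with optimal stationary capacity}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Wiring.} Put $j=\lceil\log R\rceil$, $\ell=\lceil R/j^2\rceil$ and $L=\ell j$. Reserve two groups of $L$ relay regions, leaving $n=R-2L=(1-o(1))R$ others. The complete bipartite graph between the groups splits into $L$ perfect matchings. It therefore splits into $Lj\ge R$ edge-disjoint matchings of size $\ell$. Assign a different one to each non-relay region $\mu$.

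For the $k$-th edge $(\rho,\sigma)$ of the matching assigned to $\mu$, use the five currents
\[
S^{\mu\sigma}=x,\quad S^{\mu\rho}=y,\quad S^{\rho\mu}=\varepsilon u,\quad S^{\sigma\rho}=\varepsilon v,\quad S^{\sigma\mu}=\varepsilon w.
\]
No current is used twice. Choose $T$ so that
\[
Du=\psi^\mu x,\quad Dv=\alpha_k\psi^\rho u,\quad Dy=\psi^\rho u,\quad Dw=-\beta_k\psi^\mu y,\quad Dx=\psi^\sigma(v+w),
\]
and set all other entries to zero. For $\varepsilon>0$ these equations have the form of Eq.~\ref{eq:S}. Unused currents decay and enter the gains quadratically, so we may set them to zero.

The rescaled system is smooth at $\varepsilon=0$. There the relay gains equal one and the non-relay regions decouple. With $p=\psi^\mu$, circuit $k$ obeys $DX=\mathsf M_k(p)X$, where $X=(x,y,u,v,w)$ and
\[
\det(\lambda I-\mathsf M_k(p))=\lambda(\lambda^4-\alpha_kp\lambda+\beta_kp^2).
\]
Choose $\ell$ disjoint intervals $[p_k,p_k']\subset(1-\eta,1)$ with $p_k<p_k'$. Define $\alpha_k$ and $\beta_k$ by
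\[
Q_k(p):=\det(I-\mathsf M_k(p))=1-\alpha_kp+\beta_kp^2=(1-p/p_k)(1-p/p_k').
\]

\emph{Fixed points.} The kernel of $I-\mathsf M_k(p_k)$ is spanned by $(1,p_k,p_k,\alpha_kp_k,-\beta_kp_k^2)$. Scale this vector to an $X$ with $\psi(A)=p_k$, where $A=x^2+y^2$. Setting the other circuits of the region to zero gives a fixed point.

\emph{Stability.} The Jacobian is block diagonal. The block of a silent circuit $l$ is $J_l=\mathsf M_l(p_k)-I$. The active block is
\[
J_k=\mathsf M_k(p_k)-I+\mathsf M_k'(p_k)X(\nabla\psi)^{\mathsf T},
\]
where $\nabla\psi$ is the gradient of $\psi(x^2+y^2)$. As $\eta\to0$, we have $X\to0$, $\alpha_l\to2$ and $\beta_l\to1$. Every block tends to a matrix whose eigenvalues are $\lambda-1$, where
\[
\lambda(\lambda-1)(\lambda^3+\lambda^2+\lambda-1)=0.
\]
The cubic has one root in $(0,1)$ and two nonreal roots with negative real part. The limiting matrix thus has a simple zero eigenvalue and four eigenvalues in the open left half-plane. For small $\eta$, a block $J$ is therefore stable if $\det(-J)>0$.

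For a silent block, $\det(-J_l)=Q_l(p_k)>0$, because the intervals are disjoint. For the active block, the adjugate of $I-\mathsf M_k(p_k)$ has the form $XY^{\mathsf T}$. Jacobi's formula gives $Q_k'(p_k)=-Y^{\mathsf T}\mathsf M_k'X$. The formula for a rank-one update of a determinant then gives
\[
\det(-J_k)=-(\nabla\psi\cdot X)\,Y^{\mathsf T}\mathsf M_k'X=2A\psi'(A)\,Q_k'(p_k)>0,
\]
since both derivatives are negative.

Each non-relay region chooses $k$ independently. The resulting $\ell^n$ stable fixed points persist for small $\varepsilon>0$. Silent circuits remain silent, because setting a circuit to zero defines an invariant subspace. The patterns are distinct and structural, and $n\log_2\ell=(1-o(1))R\log_2R$.
\end{proof}

\subsection{The saturated limit and the pacemaker}\label{app:pace}

Appendices~\ref{app:pace}--\ref{app:finish} prove Theorem~\ref{thm:cycles}. Put $T=\Lambda\widetilde T$ and measure currents in units of $\Lambda\sqrt{2/\pi}$. Keeping the symbols $S$ and $A$ for the rescaled quantities, Eq.~\ref{eq:S} becomes
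\begin{equation}
DS^{\mu\nu}=\frac{\sum_\rho\widetilde T^{\mu\nu\rho}S^{\nu\rho}}{\sqrt{A^\nu+\xi^\nu(t)}},\qquad
\xi^\nu(t)=\frac{1+\pi K^\nu(t,t)/2}{\Lambda^2}.
\label{eq:sat}
\end{equation}
We first work in the \emph{saturated system}, $\xi=0$, which is smooth wherever all $A^\nu>0$. Entries of $\widetilde T$ that we do not specify are zero. Unused currents can again be set to zero.

Let $\varepsilon$ and $\vartheta$ be small parameters, and put $\Omega=1/\varepsilon$ and $\tau=\Omega t$. The pacemaker consists of an oscillator $O$, two relays $L_1,L_2$, and a region $W$ that shapes the waveform. Its currents are
\[
S^{OL_j}=\zeta_j,\quad S^{L_jO}=\vartheta w_j,\quad S^{L_jL_j}=l_j,\quad S^{WL_1}=p,\quad S^{WO}=q.
\]
It sends $S^{\mu W}=\sqrt{\varepsilon B\mu}\,P_\mu$ to principal region $\mu\in\{1,\dots,n\}$, where $B$ is a constant fixed below. Write $\zeta=\zeta_1+i\zeta_2$, $w=w_1+iw_2$ and $r_j=(l_j^2+\vartheta^2w_j^2)^{1/2}$. Choose $\widetilde T$ so that
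\begin{equation}
\begin{gathered}
Dl_j=\frac{l_j}{r_j},\qquad D\zeta_j=\frac{w_j}{r_j},\qquad Dw=(1+i\Omega)^2\frac{\zeta}{|\zeta|},\\
Dp=\frac{l_1}{r_1},\qquad Dq=\frac{\operatorname{Im}[(1+i\Omega)\zeta]}{|\zeta|},\qquad DP_\mu=-\frac{\Omega q}{\sqrt{p^2+q^2}}.
\end{gathered}
\label{eq:pace}
\end{equation}
Each right-hand side is a linear combination of the currents entering the source region, divided by their norm. For $\vartheta>0$, this is an instance of the saturated system.

Equation~\ref{eq:pace} is smooth at $\vartheta=0$, where it has the periodic solution
\[
l_j=p=1,\quad\zeta=\ee^{i\tau},\quad w=(1+i\Omega)\ee^{i\tau},\quad q=\sin\tau,\quad P_\mu=P(\tau,\varepsilon).
\]
Here $P$ is the periodic solution of
\[
\partial_\tau P=-\varepsilon P+F'(\tau),\qquad F(\tau)=\arcsin\big(\cos\tau/\sqrt2\big).
\]
The function $F$ has mean zero, and $P$ is obtained by multiplying its $k$-th Fourier coefficient by $ik/(ik+\varepsilon)$. So $P$ is smooth up to $\varepsilon=0$, where it equals $F$. The Taylor series of $\arcsin^2$ has a positive coefficient at every positive even power. Expanding the powers of $\cos\tau$ gives
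\begin{equation}
F(\tau)^2=\sum_{k\ge0}f_k\cos2k\tau,\qquad f_k>0\ \text{ for all }k.
\label{eq:fk}
\end{equation}

This periodic solution is stable for every $\Omega>0$. At $\vartheta=0$ the system is triangular, and each of $l_j,p,q,P_\mu$ contributes the exponent $-1$. The remaining block is $D^2\zeta=(1+i\Omega)^2\zeta/|\zeta|$. Substituting $\zeta=\ee^{i\tau}(1+u+iv)$ and linearizing gives
\[
\Big(1+\frac{\partial_t}{1+i\Omega}\Big)^2(u+iv)=iv.
\]
Write $(1+\lambda/(1+i\Omega))^2=\Pi_1+i\Pi_2$, where $\Pi_1$ and $\Pi_2$ are real polynomials in $\lambda$, and put $\gamma=1/(1+\Omega^2)$. The characteristic polynomial is
\begin{align*}
\Pi_1^2+\Pi_2^2-\Pi_1&=(1+2\gamma\lambda+\gamma\lambda^2)^2-\big(1+2\gamma\lambda+(2\gamma^2-\gamma)\lambda^2\big)\\
&=\gamma\lambda\big[\gamma\lambda^3+4\gamma\lambda^2+(3+2\gamma)\lambda+2\big].
\end{align*}
The simple zero corresponds to the phase. The cubic has positive coefficients and satisfies the Routh--Hurwitz inequality $4\gamma(3+2\gamma)>2\gamma$, so its roots have negative real parts.

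\subsection{Derivation of the averaged equations}\label{app:avg}

For $e=\{\mu,\nu\}$ with $1\le\mu<\nu\le n$, set
\[
k_e=\mu+\nu,\qquad h_e=\tfrac18Bk_ef_{k_e}(\nu-\mu).
\]
By Eq.~\ref{eq:fk}, we can fix $B$ so that all $h_e>1$. Complete the tensor by
\[
\widetilde T^{\mu\mu\mu}=1\quad(1\le\mu\le n),\qquad
\widetilde T^{\nu\mu\nu}=-\widetilde T^{\mu\nu\mu}=c_e:=k_e/\varepsilon+h_e.
\]
Keep $\vartheta=0$ and place the pacemaker on its cycle. In this subsection, write $\psi^\mu=(A^\mu)^{-1/2}$. The variable $Z_e=S^{\mu\nu}+iS^{\nu\mu}$ satisfies
\begin{equation}
DZ_e=\frac{ic_e}{2}\big[(\psi^\mu+\psi^\nu)Z_e+(\psi^\mu-\psi^\nu)\bar Z_e\big].
\label{eq:Z}
\end{equation}
Substitute $Z_e=\sqrt\varepsilon\,z_e\ee^{ik_e\tau}$ and $S^{\mu\mu}=(1+\varepsilon y_\mu)^{1/2}$. Then $A^\mu=1+\varepsilon a_\mu$, where
\[
a_\mu=y_\mu+B\mu P(\tau,\varepsilon)^2+\frac12\sum_{e\ni\mu}\Big[|z_e|^2\pm\operatorname{Re}\big(z_e^2\ee^{2ik_e\tau}\big)\Big].
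\]
The sign is $+$ if $\mu$ is the smaller endpoint of $e$, and $-$ otherwise. Since $\psi^\mu=1-\varepsilon a_\mu/2+\mathcal O(\varepsilon^2)$, we obtain
\begin{equation}
\begin{aligned}
\dot z_e&=(-1+ih_e)z_e-\frac{ik_e}4\Big[(a_\mu+a_\nu)z_e+(a_\mu-a_\nu)\ee^{-2ik_e\tau}\bar z_e\Big]+\mathcal O(\varepsilon),\\
\dot y_\mu&=-a_\mu+\mathcal O(\varepsilon).
\end{aligned}
\label{eq:slow}
\end{equation}
The exact right-hand sides are $2\pi$-periodic in $\tau$. They are smooth up to $\varepsilon=0$, because $((1+\varepsilon a)^{-1/2}-1)/\varepsilon$ is.

Now average over $\tau$ at $\varepsilon=0$. Every other channel meeting $\mu$ or $\nu$ has a frequency different from $k_e$. Therefore
\[
\avg{a_\mu}_\tau=y_\mu+B\mu f_0+\sum_{e\ni\mu}I_e=:d_\mu,\qquad
\avg{(a_\mu-a_\nu)\ee^{-2ik_e\tau}}_\tau=\frac{B(\mu-\nu)f_{k_e}}2+\frac{z_e^2}2.
\]
In the coordinates $(z,d)$, the average of Eq.~\ref{eq:slow} is exactly Eq.~\ref{eq:avg}.

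\subsection{From the averaged equations to limit cycles}\label{app:finish}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
There are finitely many graphs, so each choice below can be made for all of them at once.

First fix $\varepsilon$ small. By Lemma~\ref{lem:stable} and averaging, Eq.~\ref{eq:slow} has a stable periodic solution near the fixed point associated with $G$. On it, $z_e$ never vanishes for $e\in G$. The subspace $\{z_e=0:e\notin G\}$ is invariant and meets the basin of this solution, so it contains the solution.

Since the $k_e$ are integers, this solution and the pacemaker cycle form a periodic orbit of the autonomous system at $\vartheta=0$. The pacemaker receives no feedback, so the monodromy matrix is block triangular. It has a simple multiplier equal to one, and all others lie inside the unit circle. Every $A^\nu$ is positive along the orbit.

Next fix $\vartheta>0$ small. This determines $\widetilde T$, and the orbits persist as stable limit cycles of the saturated system. Finally, without disorder, $\xi^\nu=\Lambda^{-2}$ is a $C^1$-small perturbation near these cycles when $\Lambda$ is large, so they persist again. At both steps the subspace $\{Z_e=0:e\notin G\}$ is invariant, and shut channels remain shut.

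The pattern consists of the currents in Eq.~\ref{eq:pace}, the principal self-currents, and the channels in $G$. It is structural.
\end{proof}

The statements about perturbing $T$ also follow from persistence. For the finite network with $g^\mu=0$, the component of $\bm x^\mu$ orthogonal to the vectors $\bm m^{\mu\nu}$ decays as $\ee^{-t}$. On the invariant subspace $\bm x^\mu=\sum_\nu\bm m^{\mu\nu}S^{\mu\nu}$, in the original units,
\[
DS^{\mu\nu}=\frac1N\sum_in_i^{\mu\nu}\phi\Big(\sum_\rho m_i^{\nu\rho}S^{\nu\rho}\Big).
\]
By the uniform law of large numbers and Gaussian integration by parts, this vector field converges in probability, in $C^1$ on compact sets, to that of Eq.~\ref{eq:S}. Persistence gives stable cycles near all the $\mathcal O_G$ with probability tending to one.

\subsection{Routing in the presence of chaos}\label{app:chaos}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
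(a) The kernel $K^\mu$ is the covariance of a process $y$ with $Dy=\eta$ and $y(0)=0$. Since $|\phi|\le1$, we have $\|\eta(t)\|_{L^2}\le g^\mu$. Hence
\begin{equation}
\|y(t)\|_{L^2}\le g^\mu,\qquad\|\dot y(t)\|_{L^2}\le2g^\mu,\qquad
0\le\xi^\mu(t)\le\Lambda^{-2}+\pi g_0^2/2.
\label{eq:bounds}
\end{equation}
For small $g_0$ and large $\Lambda$, Eq.~\ref{eq:sat} is thus a uniformly small perturbation of the saturated system near its cycles. By total stability, solutions starting near the cycle for $G$ remain in any prescribed tube around it. The channels in $G$ then stay bounded away from zero.

For $e\notin G$, Eq.~\ref{eq:Z} holds with $\psi^\mu=(A^\mu+\xi^\mu)^{-1/2}$, and we regard it as a linear equation with given coefficients. Along the saturated cycle, it is a decoupled block of the variational equation that does not contain the phase direction. Its propagator over some fixed time $t_1$ therefore has norm at most $1/4$, from every starting phase. If the tube is thin and $\xi$ is small, each segment of the perturbed solution of duration $t_1$ is close to a segment of the cycle. The corresponding propagator has norm at most $1/2$, so $Z_e$ decays exponentially. We now fix the tube and $g_0$.

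(b) Let $g^\mu=g_0\Lambda$. Below, $c$ and $C$ are positive constants independent of $\Lambda$ and of time. In the tube, the rescaled currents and their derivatives are bounded. Let $\Sigma$ be the covariance matrix of $(x(t),x(t'))$. By Eq.~\ref{eq:bounds},
\[
\operatorname{tr}\Sigma\le C\Lambda^2,\qquad
\det\Sigma\le\avg{x(t)^2}\avg{(x(t)-x(t'))^2}\le C\Lambda^4(t-t')^2.
\]
Since $\phi'(x)=\ee^{-\pi x^2/4}$, a Gaussian integral gives
\[
V(t,t'):=(g^\mu)^2\avg{\phi'(x(t))\phi'(x(t'))}
=\frac{g_0^2\Lambda^2}{\sqrt{\det(I+\pi\Sigma/2)}}\ge\frac{c}{\Lambda^{-1}+|t-t'|}.
\]
By Eq.~\ref{eq:tangent}, the function $U=\ee^{t+t'}\Gamma^\mu$ satisfies
\[
U(t,t')=1+\int_0^t\!\!\int_0^{t'}V(s,s')U(s,s')\,ds'\,ds.
\]
Its Neumann series shows that $U\ge1$ and that $U$ is nondecreasing in each argument. For $t\ge2$, restrict the integral to $t-2\le s'\le t-1$ and $s'\le s\le s'+1$. This gives
\[
U(t,t)\ge c\log(1+\Lambda)\,U(t-2,t-2).
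\]
Once $c\log(1+\Lambda)>\ee^4$, the function $\Gamma^\mu(t,t)=\ee^{-2t}U(t,t)$ grows exponentially.
\end{proof}

\subsection{Switching a single channel}\label{app:switch}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
In Eq.~\ref{eq:avg}, start from the fixed point for $G$. Prescribe a smooth path $z_e(t)$ from its value for $G$ to its value for $G'$. The other variables obey the system with $e$ shut, except for the forcing $\dot I_e$ in the equations for $d_\mu$ and $d_\nu$. They start at a stable fixed point of that system, by Lemma~\ref{lem:stable}. By total stability, they stay arbitrarily close to it if the path is slow enough. The final state is then arbitrarily close to the fixed point for $G'$.

Let $u(t)$ be the forcing of $z_e$ that produces this path. Fix one such forcing for each of the finitely many pairs $(G,e)$, before choosing $\varepsilon$. Add $\sqrt\varepsilon\,u(t)\ee^{ik_et/\varepsilon}$ to Eq.~\ref{eq:Z}, starting at pacemaker phase zero. By averaging, for small $\varepsilon$ the solution follows the prescribed path and then converges to the cycle for $G'$. The other open channels stay arbitrarily close to their initial amplitudes throughout.

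The same holds for small $\vartheta$ and large $\Lambda$. We use continuous dependence until the solution is close to the new cycle, and persistence and total stability afterwards. The other shut channels stay at zero by invariance.
\end{proof}

\end{document}
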